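# Feature learning by the noise of stochastic gradient descent, with applications to deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass stochastic gradient descent on the population risk, and its diffusion approximation, for a network made of $L$ linear layers followed by a wide random tanh layer. We show that the learned representation follows an explicit deterministic system, driven only by the covariance of the gradient noise. The system has a sharp transition at depth $\log_2\log d$, where $d$ is the input dimension. Above this depth the network computes the leading eigenspace of $\mathbb E[Y^2XX^\top]$. As a consequence, stochastic gradient descent with the squared loss, batch size one and no reuse of data learns targets of arbitrarily large information exponent from $d^{1+o(1)}$ Gaussian observations. These targets include all Hermite polynomials and a class of deep ReLU networks.

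## 1. Introduction

The noise in stochastic gradient descent (SGD) is usually treated as an error term. One shows that gradient descent succeeds, and then that the noise is too small to spoil it. This paper treats a standard learning problem in which the noise finds the relevant features and the population gradient is the error term.

Let $\ell(w,x,y)$ be a loss with parameter $w$, and let $f(w)=\mathbb E[\ell(w,X,Y)]$ be the population risk. Given independent copies $(X_k,Y_k)$ of $(X,Y)$ and a step size $\eta$, SGD is the recursion

$$w_{k+1}=w_k-\eta\nabla\ell(w_k,X_k,Y_k).\tag{1}$$

Its continuous-time model is

$$dw_s=-\nabla f(w_s)\,ds+\sqrt\eta\,\sigma(w_s)\,dB_s,\qquad \sigma(w)=\operatorname{Cov}(\nabla\ell(w,X,Y))^{1/2},\tag{2}$$

in which a time interval of length $\eta$ stands for one observation.

Lugosi and Nualart (2024), building on Chatterjee (2022), prove that (2) converges to a global minimum with positive probability when it starts at a sufficiently small risk in a region where a Polyak–Łojasiewicz (PL) inequality holds. They conjecture that, in many cases, the noise itself brings the process to such a region. We ask whether the noise can do this kind of work *quickly* in high dimension.

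The usual test case is a label $Y$ that depends on a Gaussian vector $X\in\mathbb R^d$ through a few unknown directions. Its *information exponent* $k$ is the least degree of a polynomial in $X$ that is correlated with $Y$. When $k$ is large, the gradient of the risk says almost nothing about these directions. For $k\ge3$, recursion (1) on a narrow network needs about $d^{k-1}$ observations. Every method based on approximate correlations $\mathbb E[Yh(X)]$ has complexity $d^{\Omega(k)}$.

For the squared loss, the drift of (2) sees the label only through such correlations. The matrix $\sigma$, however, also involves $Y^2$. We show that depth converts this weak anisotropy of the noise into an accurate representation. Both (1) and (2) then learn a class of targets with arbitrarily large $k$ from $d^{1+o(1)}$ observations. The network has polynomial size, and neither its initialization nor the step sizes depend on the target.

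Section 2 describes the data and the network. Section 3 states the main result, and Section 4 compares it with earlier work. Section 5 deduces the bound on the population risk. Section 6 contains the proofs.

## 2. Preliminaries and assumptions

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the Schatten $p$-norm of a matrix. Thus $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2$ the Frobenius norm, and $\|\cdot\|=\|\cdot\|_\infty$ the operator norm.

All limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. "With high probability" means with probability tending to one. The letter $C$ denotes a constant, and $K$ denotes a constant power of $\log d$. Both may change from line to line.

### 2.2 Assumptions

**Assumption 1.** The pair $(Z,Y)\in\mathbb R^q\times\mathbb R$ has a law that does not depend on $d$. The vector $Z$ is standard Gaussian, $\mathbb EY^2=1$, and $\mathbb E\exp(|Y|^\alpha)<\infty$ for some $\alpha>0$. The input is
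$$X=UZ+(I-UU^\top)X',$$
where $U$ is an unknown $d\times q$ matrix with orthonormal columns and $X'$ is an independent standard Gaussian vector.

Define
$$\Gamma=\mathbb E[Y^2XX^\top]=U\,\mathbb E[Y^2ZZ^\top]\,U^\top+(I-UU^\top).$$
The distinct eigenvalues of $\Gamma$ are positive and do not depend on $d$. Let $\gamma\ge1$ be the largest one, $\Pi$ the orthogonal projection onto its eigenspace, and $r$ the rank of $\Pi$.

**Assumption 2.** $\gamma>1$.

Under Assumption 2, the range of $\Pi$ is contained in that of $U$. No condition is placed on the information exponent.

### 2.3 The network

Fix an $m\times d$ matrix $P_0$ with $P_0^\top P_0=I$, for instance padding by zeros. Given $m\times m$ matrices $W_1,\dots,W_L$, put $P_l=W_l\cdots W_1P_0$. The network is $x\mapsto G(P_Lx)$, where

$$G(h)=\frac1{\sqrt M}\sum_{j=1}^M\theta_j\tanh\big(R(v_j^\top h+b_j)\big).$$

The loss is $\ell=\frac12(G(P_Lx)-y)^2$. With a sufficiently large absolute integer $c_0$, we take

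$$m=d^{c_0},\quad R=m^4,\quad M=m^{24},\quad \omega=\lceil e^{\sqrt{\log d}}\rceil,\quad \eta=(d\omega)^{-1/2},\quad 1\le L=O(\log\log d).$$

Note that $\omega=d^{o(1)}$, $2^L\le K$ and $K^L=\omega^{o(1)}$.

The linear layers start at $W_l=I$. The remaining parameters are independent, with

$$v_j\sim N(0,I_m),\qquad b_j\sim N(0,d^4),\qquad \theta_j\sim N(0,\kappa^2),\qquad \kappa^2=\frac{3\sqrt{2\pi}}4\,\frac{d^2}{Rm}.$$

The value of $\kappa$ makes $|\nabla G|$ close to one at typical inputs.

In the *first stage* of training, all of $W_1,\dots,W_L$ are trained together by (1) or by (2), and $G$ is held fixed. We measure time by $t=k\eta^2$ in (1) and by $t=\eta s$ in (2). One unit of time then corresponds to $d\omega$ observations. For (1), statements about times refer to multiples of $\eta^2$, and integrands are constant between them. The stage ends at
$$T=\inf\{t:\|P_L(t)\|_2\ge d\}.$$

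We follow the $d\times d$ matrices
$$S_l=P_l^\top P_l,\qquad A_l=S_0+\dots+S_{l-1}.$$
The matrix $S_L$ records how much weight the representation $P_Lx$ gives to each input direction.

### 2.4 A family of polynomials

Define
$$\varphi_0=1,\qquad \psi_l=\varphi_0+\dots+\varphi_{l-1},\qquad \varphi_l(t)=1+\int_0^t\psi_l(u)^2\,du.$$
Then $S_l(t)=\varphi_l(t\Gamma)$ solves the triangular system

$$\dot S_l=A_l\Gamma A_l,\qquad S_l(0)=I.\tag{3}$$

**Lemma 3.** The polynomial $\varphi_l$ has nonnegative coefficients and degree $2^l-1$, and $\varphi_l\le\varphi_{l+1}$ on $[0,\infty)$. Moreover:

1. $t\varphi_{l-1}(t)^2\le t\psi_l(t)^2\le2^l\varphi_l(t)$ for all $t\ge0$.
2. $\varphi_L(t)\le2$ for $0\le t\le1/(4L^2)$.
3. For every $t>0$ there is $k$ such that $t\varphi_{k+j}(t)\ge2^{2^j}$ for all $j\ge0$.
4. For every $\rho>1$ there are $l_0$ and $t_0>0$ such that $\varphi_{l+2}(t)\le\rho\,\varphi_l(\rho t)$ for all $l\ge l_0$ and $0\le t\le t_0$.

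Let $t_*$ be the solution of $\operatorname{Tr}\varphi_L(t_*\Gamma)=2d^2$. Part 2 of the lemma and the bound $\varphi_L(t)\ge1+t$ give

$$\frac1{4\gamma L^2}\le t_*\le3d.\tag{4}$$

## 3. Feature learning by the noise of SGD

The main result says that the representation follows (3), and identifies the depth at which it becomes useful.

**Theorem 4.** Suppose that Assumption 1 holds, and train $W_1,\dots,W_L$ by either (1) or (2). With high probability, the process exists up to time $t_*$, we have $T\le t_*$, and

$$\sup_{t\le t_*}\big\|S_L(t)-\varphi_L(t\Gamma)\big\|_1\le\omega^{-1/4}d^2.\tag{5}$$

Moreover, the following limits hold in probability.

(a) If $L-\log_2\log d\to-\infty$, then no direction is singled out:
$$\frac{\|S_L(T)\|}{\operatorname{Tr}S_L(T)}\to0.$$

(b) If $L-\log_2\log d\to+\infty$ and Assumption 2 holds, then $T\to0$ and
$$\left\|\frac{S_L(T)}{\operatorname{Tr}S_L(T)}-\frac{\Pi}{r}\right\|_1\to0.$$

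The convergence in (b) is in nuclear norm. After $o(d\omega)$ observations, the other $d-r$ directions *together* carry a vanishing fraction of the variance of the representation.

**Remark 5 (On the mechanism).** The vectors backpropagated through a steep random layer are nearly orthogonal to each other and to the current features. Updates therefore add in squares, and the first layer accumulates $\eta^2\sum_kY_k^2X_kX_k^\top\approx t\Gamma$. This favours the relevant directions by at most a constant factor. Each later layer receives its updates through the features below it, and also acts on those features, so it roughly squares the advantage. About $\log_2\log d$ squarings make the advantage larger than $d$.

**Remark 6 (On the drift).** The right-hand side of (3) is the Itô correction in the equation for $S_l$. The proof shows that the contribution of $\nabla f$ is smaller than $d^{-2}$. This is why the information exponent plays no role.

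**Remark 7 (On Assumption 2).** Some assumption of this kind is necessary. If $Y\in\{-1,1\}$, then $\Gamma=I$, and (5) shows that the representation stays isotropic at every depth considered here.

## 4. Related literature

Lugosi and Nualart (2024) analyze (2) where the drift dominates the noise. Their network initialization has zero first layer and zero biases. If $Y$ is orthogonal to all affine functions, this is a critical point with positive risk, so no PL inequality holds there. Their verification of that inequality uses the least eigenvalue of an $n\times n$ Gram matrix of inputs, which vanishes for $n>d$. We do not use that part of their paper.

Ben Arous, Gheissari and Jagannath (2021) introduced the information exponent and obtained the sample size $d^{k-1}$, up to logarithms, for a single neuron. Damian et al. (2023) reach $d^{k/2}$ by smoothing the loss. Lower bounds for correlational queries are due to Diakonikolas et al. (2020) and Damian, Lee and Soltanolkotabi (2022), among others. Abbe and Boix-Adserà (2022) give related bounds for gradient descent with added isotropic noise.

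Barzilai and Shamir (2026) prove lower bounds of order $d^{k-1}$ for the unmodified recursion (1). They cover general networks with a narrow first layer, and wide two-layer networks with the correlation loss. Our results show that no such bound holds for all wide and deep networks.

Nearly linear sample sizes are known when the update is changed. One may reuse observations (Dandi et al., 2024; Lee et al., 2024; Arnaboldi et al., 2024) or change the loss (Joshi, Misiakiewicz and Srebro, 2024). The closest result is that of Tsiolis, Mousavi-Hosseini and Erdogdu (2025), who update two layers in turn on the same observation and so bring $Y^2$ into the update. These methods cover some targets that ours does not. All of them put a nonlinear function of the label into the *mean* of the update. Here the mean is exactly $-\eta\nabla f$ for the squared loss, and the effect survives in the diffusion approximation.

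Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD can emulate general learning algorithms on networks built to encode them. Our initialization consists of identity matrices and independent Gaussian variables.

Several ingredients have precedents. The leading eigenvector of $\mathbb E[Y^2XX^\top]$ is a classical spectral initialization (Netrapalli, Jain and Sanghavi, 2013). Chen, Klivans and Meka (2021) use homogeneity and filtered principal components to learn all bias-free ReLU networks of fixed size, without gradient descent. Itô corrections in high-dimensional limits of SGD appear in Ben Arous, Gheissari and Jagannath (2022). Ziyin et al. (2024) study the alignment of weights with gradient noise. Balduzzi et al. (2017) observed that gradients of random networks can resemble white noise. To our knowledge, the system (3), its depth transition, and the resulting guarantee for (1) and (2) are new.

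## 5. Application to deep neural networks

In the *second stage* we hold $P_L=P_L(T)$ fixed and train the output weights $\theta$, starting from their initial values, with step size $\eta'=\omega^{-1/2}$. We run (1) for $n=d\omega$ steps, or (2) for $0\le s\le\eta'n$. Let $\bar w$ be the network whose output weights are the time average of $\theta$ over this stage.

**Theorem 8.** Suppose that Assumptions 1 and 2 hold, and let $L=\lceil2\log_2\log d\rceil$. For both (1) and (2), and for every $\epsilon>0$, the following holds with high probability. The two stages use at most $2d\omega=d^{1+o(1)}$ observations, or the corresponding time in (2), and

$$\mathbb E\big[f(\bar w)\mid\text{first stage}\big]\le\tfrac12\,\mathbb E\big(Y-\mathbb E[Y\mid\Pi X]\big)^2+\epsilon.$$

In particular, if $Y$ is a function of $\Pi X$, then $f(\bar w)\to0$ in probability.

The exponent of $d$ cannot be improved. A sample says nothing about the orientation of $U$ in the orthogonal complement of the observed inputs, so any method needs order $d$ observations.

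**Corollary 9.** Let $Y=g(U^\top X)$, normalized so that $\mathbb EY^2=1$. In the setting of Theorem 8, $f(\bar w)\to0$ in probability in each of the following cases.

(a) $q=1$ and $g$ is a Hermite polynomial of any degree $k\ge1$.

(b) $g(z)=z_1z_2\cdots z_q$.

(c) $g$ is a bias-free ReLU network of any depth, and $g^2$ is invariant under a group of orthogonal maps that acts irreducibly on $\mathbb R^q$.

Moreover, every nonzero bias-free ReLU network satisfies Assumption 2. For all such networks, the first stage recovers a nonzero subspace of the range of $U$.

Case (c) contains the networks
$$g(z)\propto\sum_{j=1}^{2k}(-1)^j\max\{0,\ z_1\cos(\pi j/k)+z_2\sin(\pi j/k)\},\qquad k\text{ even},$$
for which Diakonikolas et al. (2020) prove a $d^{\Omega(k)}$ correlational lower bound. Here $g^2$ is invariant under rotation by $\pi/k$.

It also contains $g(z)\propto\operatorname{sign}(z_1\cdots z_q)\min_i|z_i|$. This is a ReLU network of depth $O(\log q)$, obtained by iterating $(a,b)\mapsto(|a+b|-|a-b|)/2$. It is orthogonal to all polynomials of degree less than $q$, and $g^2$ is invariant under signed permutations.

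**Remark 10 (On the scope of the results).** Training has two stages, the tanh layer is steep, and its incoming weights are not trained. The widths are large powers of $d$, although the exponents are absolute constants. Only the leading eigenspace of $\Gamma$ is learned. Finally, Theorem 8 concerns a finite horizon, and it does not assert the almost sure convergence conjectured by Lugosi and Nualart.

## 6. Proofs

**Proof of Lemma 3.** The first sentence follows by induction. Part 1 holds because $t\psi_l^2=t\varphi_l'\le2^l\varphi_l$. For part 2, if $\varphi_k\le2$ on $[0,t]$ for all $k<l\le L$, then $\varphi_l(t)\le1+4L^2t\le2$.

For part 3, note that $\psi_k\ge k$, so $\varphi_k(u)\ge k^2u$. Since $\varphi_{l+1}'\ge\varphi_l^2$, induction gives
$$\varphi_{k+j}(u)\ge\mu_ju^{2^{j+1}-1},\qquad \mu_0=k^2,\quad \mu_{j+1}=2^{-j-2}\mu_j^2.$$
The numbers $z_j=2^{-j-3}\mu_jt^{2^{j+1}}$ satisfy $z_{j+1}=z_j^2$ and $z_0=k^2t^2/8$. Taking $k\ge4/t$ gives $t\varphi_{k+j}(t)\ge z_j\ge2^{2^j}$.

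For part 4, put $\tilde\varphi_l(t)=\rho\varphi_l(\rho t)$ and $\tilde\psi_l(t)=\rho\psi_l(\rho t)$. Then
$$\tilde\varphi_l(t)=\rho+\int_0^t\tilde\psi_l^2,\qquad \tilde\psi_{l+1}=\tilde\psi_l+\tilde\varphi_l.$$
Choose $l_0$ with $\rho l_0>l_0+2$, so that $\tilde\psi_{l_0}(0)>\psi_{l_0+2}(0)$. By continuity, $\tilde\psi_{l_0}\ge\psi_{l_0+2}$ on some interval $[0,t_0]$. On this interval, $\tilde\psi_l\ge\psi_{l+2}$ implies $\tilde\varphi_l\ge\varphi_{l+2}$, and hence $\tilde\psi_{l+1}\ge\psi_{l+3}$. Induction finishes the proof. ∎

The proof of Theorem 4 uses three lemmas. The first describes the random layer. Call an $m\times d$ matrix $P$ *admissible* if $\|P\|_2\le2d$ and $P^\top P\succeq I/2$. The trained matrix $P_L$ depends on $G$, so we need bounds that hold for all admissible $P$ at once.

**Lemma 11.** With high probability, the initialization has the following properties.

(i) Let $\mathcal B\subset\mathbb R^{m+1}$ be any set defined by at most three polynomial inequalities of degree at most two. The fraction of indices $j$ with $(v_j,b_j)\in\mathcal B$ is within $m^{-10}$ of the probability of $\mathcal B$ under the law of $(v_1,b_1)$.

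(ii) $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ are at most $m^{22}$ everywhere, and $|G(h)|\le1/m$ for $|h|\le d^2$.

(iii) For every admissible $P$ and every unit vector $e\in\mathbb R^m$,
$$\|e^\top\nabla G(PX)\|_{L^2}\le Cm^{-1/2},\qquad \Big\|\Big(\big||\nabla G(PX)|-1\big|-d^{-7/4}\Big)_+\Big\|_{L^2}\le Cm^{-1/2},$$
where the $L^2$ norms are taken over $X$.

**Proof.** The sets in (i) form a class of VC dimension $O(m^2)$. The expected uniform deviation is therefore $O(m/\sqrt M)=O(m^{-11})$ (Vershynin, 2018, Theorem 8.3.23), and Markov's inequality gives (i).

With high probability, we also have $|v_j|^2=m(1+O(m^{-1/3}))$ for all $j$, and $|\theta|\le m^{12}$. These give the global bounds in (ii). Given $(v,b)$, each $G(h)$ is centered Gaussian with variance at most $\kappa^2$. A union bound over an $m^{-24}$-net of the ball $|h|\le d^2$ gives $|G(h)|\le C\kappa\sqrt{m\log m}+m^{-2}\le1/m$ on that ball.

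For (iii), condition on $(v,b)$. Then $\nabla G$ is a centered Gaussian field with covariance
$$\Xi(h,h')=\frac{\kappa^2R^2}M\sum_j\rho_j(h)\rho_j(h')v_jv_j^\top,\qquad \rho_j(h)=\operatorname{sech}^2\big(R(v_j^\top h+b_j)\big).$$
Since $v_1^\top h+b_1\sim N(0,d^4+|h|^2)$ and $\int\operatorname{sech}^4=4/3$,
$$\kappa^2R^2m\,\mathbb E\rho_1(h)^2=1+O(|h|^2d^{-4}+R^{-2}).$$
Integrating first over $b_1$, whose density is at most $d^{-2}$, and then over $v_1$ gives
$$\mathbb E\big[(e^\top v_1)^2\rho_1(h)^2\big]\le\frac C{Rd^2},\qquad \mathbb E[\rho_1(h)\rho_1(h')]\le\frac C{R^2d^2|h-h'|}.$$

The superlevel sets of $\rho_j(h)$ and of $\min\{(e^\top v_j)^2,2m\}$ are each given by one quadratic inequality. Integrating (i) over the levels transfers the three estimates to the empirical averages. Uniformly in $h$ and $h'$, we obtain

$$\operatorname{Tr}\Xi(h,h)=1+O(|h|^2d^{-4}+m^{-1/3}),\qquad \|\Xi(h,h)\|\le C/m,\tag{6}$$

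$$\|\Xi(h,h')\|\le Cm^{-4}\big(1+|h-h'|^{-1}\big).\tag{7}$$

Fix an admissible $P$ and a unit vector $e$. By (6), the first quantity in (iii) has mean at most $Cm^{-1/2}$. For the second, the Gaussian Poincaré inequality gives
$$\mathbb E_\theta\Big(|\nabla G(h)|-\sqrt{\operatorname{Tr}\Xi(h,h)}\Big)^2\le2\operatorname{Var}_\theta|\nabla G(h)|\le C/m.$$
If $|h|\le d\log d$, the square root is within $d^{-7/4}$ of one, and it is always at most $C$. The probability that $|PX|>d\log d$ is smaller than any power of $1/d$. So the second quantity also has mean at most $Cm^{-1/2}$.

Consider the linear map from the standard Gaussian vector $\theta/\kappa$ to the function $\nabla G(P\,\cdot)\in L^2$. Its squared norm is the norm of the integral operator with kernel $\Xi(Px,Px')$. By Schur's test, (7), admissibility, and $\sup_x\mathbb E|x-X|^{-1}\le C$, this is at most $Cm^{-4}$.

Both quantities in (iii) are $1$-Lipschitz functionals on $L^2$. By Gaussian concentration, each exceeds its mean by $1/m$ with probability at most $\exp(-m^2/C)$. An $m^{-24}$-net of the pairs $(P,e)$ has at most $\exp(Cmd\log m)$ points. A union bound and (ii) complete the proof. ∎

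From now on, fix an initialization with these properties. Call an observation *good* if $|X|^2\le2d$ and $|Y|\le(\log d)^{2/\alpha}$. The probability of a bad observation is smaller than any power of $1/d$. By Lemma 11(ii) and the Cauchy–Schwarz inequality, the same holds for the contribution of bad observations to each expectation below.

Let $\tilde Y=Y$ on good observations and $\tilde Y=0$ otherwise. For (1), put
$$\Theta(t)=\tilde Y_k^2X_kX_k^\top-\mathbb E[\tilde Y^2XX^\top],\qquad k=\lfloor t/\eta^2\rfloor.$$
For (2), put $\Theta=0$.

Write $V_{l,k}=W_l\cdots W_{k+1}$, with $V_{l,l}=I$. Let $\mathcal W$ be the compact set of weights such that

$$\|P_l\|_2\le2d,\qquad \|V_{l,k}-I\|_2\le d^6\quad(0\le k\le l\le L),\qquad S_L\succeq I/2.$$

Let $\tau$ be the smaller of $t_*$ and the exit time from $\mathcal W$. For (1), $t_*$ is rounded down to the time grid in this definition. The gradient covariance is smooth in $w$, so its square root is locally Lipschitz (Stroock and Varadhan, 1979, Theorem 5.2.3). Hence (2) is well defined up to time $\tau$.

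**Lemma 12.** With high probability, the following holds for all $t\le\tau$ and $1\le l\le L$. First, $\|W_l(t)-I\|_2\le d^4$. Second, for each of the pairs $(N,H)=(P_l,A_l)$ and $(N,H)=(W_l-I,P_{l-1})$,

$$\Big\|N(t)^\top N(t)-N(0)^\top N(0)-\int_0^tHQH^\top\,du\Big\|_2\le d^{-2}.\tag{8}$$

Here $Q$ is a process of positive semidefinite $d\times d$ matrices with $\|Q-\Gamma-\Theta\|\le d^{-1/2}$ on $[0,\tau)$.

**Proof.** In this proof, exponents in $d^C$ are absolute and do not depend on $c_0$. Call a quantity *negligible* if its norm is at most $d^Cm^{-1/2}$. By (4), $t_*\eta^{-2}\le d^3$. Negligible errors thus remain negligible when accumulated over time, and they are below $d^{-2}$ when $c_0$ is large.

Fix $w\in\mathcal W$ and an observation $(x,y)$. The negative gradient $\xi=-\nabla\ell$ has components
$$\xi_k=V_{L,k}^\top\zeta\,(P_{k-1}x)^\top,\qquad \zeta=(y-G(P_Lx))\nabla G(P_Lx).$$
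Let $\chi$ be the maximum of $|F^\top\zeta|$ as $F$ ranges over the matrices $P_l$, $V_{l,k}-I$ and $(V_{l,k}-I)^\top$. Each has Frobenius norm at most $d^6$. Applying Lemma 11(iii) to their columns, and to $|\nabla G|$, gives

$$\mathbb E[\chi^2(1+|X|^2)]\le d^C/m,\qquad \mathbb E[|\zeta|^2|X|^2]\le Kd.\tag{9}$$

Put $u_{l,k}=V_{l,k}V_{L,k}^\top\zeta$. Since $u_{l,k}-\zeta=(V_{l,k}-I)\zeta+V_{l,k}(V_{L,k}-I)^\top\zeta$, we have $|u_{l,k}-\zeta|\le d^C\chi$. Replacing the factors of $P_l$ one at a time shows that $\Delta_l=P_l(w+\varepsilon\xi)-P_l(w)$ satisfies the exact identity

$$\Delta_l=\varepsilon\sum_{k=1}^lu_{l,k}\,x^\top\big(S_{k-1}+P_{k-1}^\top\Delta_{k-1}\big).\tag{10}$$

Write $N(w+\varepsilon\xi)=N+\varepsilon N'+\varepsilon^2N''+\cdots$. For both pairs $(N,H)$,

$$\|N'-\zeta(Hx)^\top\|_2+\|N^\top N'\|_2\le d^C\chi|x|,\qquad \|N''\|_2\le d^C\chi|\zeta||x|^2.\tag{11}$$

For $N=P_l$, this follows by comparing coefficients in (10) and using $|P_l^\top\zeta|\le\chi$. For $N=W_l-I$, it follows from $N'=\xi_l$, $N''=0$ and $|N^\top\zeta|\le\chi$.

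*Recursion (1).* Apply Markov's inequality to (9) and to Lemma 11(iii), and take a union bound over at most $d^3$ steps. With high probability, at every step before $\tau$ the observation is good, $\chi$ is negligible, and $\big||\nabla G(P_Lx)|-1\big|\le2d^{-7/4}$. In particular, $|\zeta|\le K$ and $\big||\zeta|^2-y^2\big|\le Kd^{-7/4}$.

Take $\varepsilon=\eta$ in (10) and multiply by $P_l^\top$. The number $z=\max_l\|P_l^\top\Delta_l\|_2$ then satisfies $z\le d^C\chi|x|(1+z)$, so it is negligible. By (10), the increment of $N$ is $\eta N'$ up to a negligible error. By (11), the increment of $N^\top N$ is $\eta^2|\zeta|^2Hxx^\top H^\top$ up to a negligible error.

This proves (8) with $Q=|\zeta|^2xx^\top$, and $\|Q-\Gamma-\Theta\|\le Kd^{-3/4}$. Also $\|\xi_l\|_2\le Kd^{3/2}$ at every step, so $\|W_l-I\|_2\le Kd^{3/2}t_*/\eta\le d^4$.

*Equation (2).* Let $\Phi=N^\top N$ and $\bar\xi=\mathbb E\xi$. In the time variable $t$, Itô's formula reads
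$$d\Phi=\Big(\eta^{-1}\mathbb E\,D\Phi[\xi]+\tfrac12\mathbb E\,D^2\Phi[\xi,\xi]-\tfrac12D^2\Phi[\bar\xi,\bar\xi]\Big)dt+d\mathcal M.$$
The quadratic variation of the martingale $\mathcal M$, summed over its entries, grows at rate at most $\mathbb E\|D\Phi[\xi]\|_2^2$.

By (9) and (11), $D\Phi[\xi]=N^\top N'+N'^\top N$ is negligible in $L^2$. This disposes of the first term and, by Doob's inequality, of $\mathcal M$.

By Lemma 11(iii) and the Cauchy–Schwarz inequality, every column of $\mathbb E[\zeta X^\top]$ has norm at most $Cm^{-1/2}$. Hence $\bar\xi$ is negligible. Since $D^2\Phi$ is bounded by $d^C$ on $\mathcal W$, the third term is negligible too.

Finally, $\frac12D^2\Phi[\xi,\xi]=N'^\top N'+N^\top N''+N''^\top N$. By (9) and (11), its expectation is $HQH^\top$ up to a negligible error, where $Q=\mathbb E[|\zeta|^2XX^\top]$. Lemma 11 gives
$$\|Q-\Gamma\|\le\mathbb E\Big[\big||\zeta|^2-Y^2\big|\,|X|^2\Big]\le Kd^{-3/4}.$$
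This proves (8). The drift of $W_l$ is negligible and $\mathbb E\|\xi_l\|_2^2\le Kd^3$. So Doob's inequality and (4) give $\|W_l-I\|_2\le d^4$ for all $l$ with high probability. ∎

The third lemma controls the sampling error in (1). In it, $H(t)$ and $H'(t)$ are constant between grid times and depend only on earlier observations.

**Lemma 13.** Each of the following statements holds with probability at least $1-K\omega^{-1/3}$.

(a) If $H$ and $H'$ have $d$ columns, at most $m$ rows, and operator norm at most one, then
$$\sup_{t\le t_*}\Big\|\int_0^tH\Theta H'^\top du\Big\|\le\omega^{-1/3}t_*.$$

(b) If $1\le p\le\infty$ and $H$ is a symmetric $d\times d$ matrix with $\|H\|_{2p}\le1$, then
$$\sup_{t\le t_*}\Big\|\int_0^tH\Theta H\,du\Big\|_p\le K\omega^{-1/3}t_*.$$

**Proof.** We use the matrix Freedman inequality (Tropp, 2011). Suppose that a martingale of matrices of size at most $m\times m$ starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Then its norm ever reaches $a$ with probability at most $2m\exp(-a^2/(2v+2ba/3))$.

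We have $\|\Theta\|\le Kd$ and $\mathbb E\Theta^2\preceq Kd\,I$. The integral in (a) has at most $t_*/\eta^2$ increments $\eta^2H\Theta H'^\top$. We may therefore take $b=K/\omega$ and $v=Kt_*/\omega$. Since $t_*\ge1/K$, this proves (a).

For (b), order the eigenvalues of $H$ by decreasing absolute value. Write $H=\sum_jH_j$, where $H_j$ keeps those in positions $2^j,\dots,2^{j+1}-1$. There are at most $1+\log_2d$ terms, and
$$\operatorname{rank}H_j\le2^j,\qquad \|H_j\|\le2^{-j/(2p)}.$$
Let $J_{jk}(t)=\int_0^tH_j\Theta H_k\,du$. Part (a) gives
$$\sup_t\|J_{jk}\|\le\omega^{-1/3}t_*\,2^{-(j+k)/(2p)}.$$

Next, $\mathbb E\|H_j\Theta H_k\|_2^2\le K\|H_j\|_2^2\|H_k\|_2^2$, conditionally on the past. Using $\|\cdot\|_1^2\le d\|\cdot\|_2^2$ and Doob's inequality,
$$\mathbb E\sup_t\|J_{jk}\|_1^2\le K\omega^{-1}t_*\,2^{(j+k)(1-1/p)}.$$
So, outside an event of probability $K\omega^{-1/3}$,
$$\sup_t\|J_{jk}\|_1\le\omega^{-1/3}t_*\,2^{(j+k)/2}\,2^{-(j+k)/(2p)}.$$
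The inequality $\|J\|_p\le\|J\|_1^{1/p}\|J\|^{1-1/p}$ now gives $\|J_{jk}\|_p\le\omega^{-1/3}t_*$. Summing over $j$ and $k$ proves (b). ∎

**Proof of Theorem 4.** We work on the event of Lemma 12.

*Step 1: comparison with (3) up to time $\tau$.* Let $\varepsilon_l=K_0^l\omega^{-1/3}$, where $K_0$ is a sufficiently large fixed power of $\log d$. We claim that, with high probability,

$$\sup_{t\le\tau}\|S_l(t)-\varphi_l(t\Gamma)\|_p\le\varepsilon_l\|\varphi_l(t_*\Gamma)\|_p\tag{12}$$

for all $l\le L$ and all $p\in\{1,2,4,\dots,2^{L-l}\}\cup\{\infty\}$.

The claim is trivial for $l=0$. Suppose that it holds below $l$. Fix $p$, and put $\bar A(t)=\psi_l(t\Gamma)$ and $\mu=\|\bar A(t_*)\|_{2p}$. For $k<l$ we have $\|\varphi_k(t_*\Gamma)\|_{2p}\le\mu$. The induction hypothesis with exponent $2p$ therefore gives, on $[0,\tau]$,
$$\|A_l-\bar A\|_{2p}\le L\varepsilon_{l-1}\mu,\qquad \|A_l\|_{2p}\le2\mu.$$

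By (8), up to an error of nuclear norm at most $d^{-3/2}$,
$$S_l(t)-\varphi_l(t\Gamma)=\int_0^t\Big(A_l\Gamma A_l-\bar A\Gamma\bar A+A_l(Q-\Gamma-\Theta)A_l+A_l\Theta A_l\Big)du.$$
For the last term, apply Lemma 13(b) to $H=A_l/(2\mu)$, replaced by zero whenever its $2p$-norm exceeds one. For the others, use Hölder's inequality for Schatten norms. The left-hand side of (12) is then at most
$$t_*\mu^2\big(3\gamma L\varepsilon_{l-1}+4d^{-1/2}+K\omega^{-1/3}\big)+d^{-3/2}.$$

Lemma 3(1), applied to each eigenvalue of $t_*\Gamma$, gives
$$t_*\mu^2\le\frac{2^l}{\lambda_{\min}(\Gamma)}\|\varphi_l(t_*\Gamma)\|_p.$$
The error is thus at most $K\varepsilon_{l-1}\|\varphi_l(t_*\Gamma)\|_p$, where $K$ does not depend on $l$, $p$ or $K_0$. This proves (12). Lemma 13 was used $O(L^2)$ times, so the total failure probability tends to zero.

*Step 2: the process stays in $\mathcal W$.* Let $t\le\tau$. By (12) with $p=1$, we have $\|P_l\|_2^2\le(2+o(1))d^2$. By (8) and $Q\succeq0$, we have $S_L\succeq(1-d^{-2})I$.

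It remains to bound $V_{l,k}-I$. Put $x_l=1+t_*\varphi_l(\gamma t_*)$. By (12) with $p=\infty$, $\|P_l\|^2\le2\varphi_l(\gamma t_*)$. Apply (8) to the second pair, together with Lemma 13(a), truncating $H$ as in Step 1. With high probability, this gives
$$(1+\|W_{l+1}-I\|)^2\le Cx_l,\qquad 0\le l<L.$$
Lemma 3(1) implies $x_l\le Kx_{l+1}/x_l$. The product telescopes, so by (4),
$$\prod_{l<L}x_l\le K^Lx_L\le d^{3+o(1)}.$$
Consequently,
$$\|V_{l,k}-I\|_2\le\sum_j\|W_j-I\|_2\prod_i(1+\|W_i-I\|)\le d^{11/2+o(1)}.$$
At time $\tau$ the weights therefore lie in the interior of $\mathcal W$, so there is no exit up to time $t_*$. Taking $l=L$ and $p=1$ in (12) proves (5).

At time $t_*$ the trace of $\varphi_L(t\Gamma)$ is $2d^2$. Rounding down to the grid multiplies it by at least $(1-\eta^2/t_*)^{2^L}=1-o(1)$. Thus (5) implies $T\le t_*$.

*Step 3: the transition.* In case (a), $2^L=o(\log d)$. Since $\varphi_L$ has nonnegative coefficients and degree less than $2^L$,
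$$\varphi_L(\gamma t_*)\le\gamma^{2^L}\varphi_L(t_*)\le\gamma^{2^L}\frac{2d^2}{d-q}=d^{1+o(1)}.$$
By (5), $\|S_L(T)\|=o(d^2)$, whereas $\operatorname{Tr}S_L(T)\ge d^2$.

In case (b), $2^L/\log d\to\infty$. By Lemma 3(3), for each fixed $t>0$ we eventually have $\varphi_L(t)>2d^2$. Hence $t_*\to0$, and so $T\to0$.

Let $\gamma'$ be the largest eigenvalue of $\Gamma$ below $\gamma$. Apply Lemma 3(1) twice, using $t_*\ge1/K$, and then Lemma 3(4) with $\rho=\gamma/\gamma'$. This gives
$$\varphi_L(\gamma't_*)^4\le K\varphi_{L+2}(\gamma't_*)\le K\varphi_L(\gamma t_*)\le Kd^2.$$
It follows that $\|\varphi_L(T\Gamma)-\varphi_L(T\gamma)\Pi\|_1\le Kd^{3/2}$. By (5), $S_L(T)$ is within $o(d^2)$ of a multiple of $\Pi$ in nuclear norm. Dividing by its trace, which is at least $d^2$, proves (b). ∎

**Proof of Theorem 8.** The bound on the number of observations follows from $T\to0$. Put $P=P_L(T)$ and $\Lambda=\|P\|_2/\sqrt r$. By Theorem 4, with high probability,

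$$d/\sqrt r\le\Lambda\le2d/\sqrt r,\qquad \|\Lambda^{-2}P^\top P-\Pi\|_1=o(1).\tag{13}$$

We first construct good output weights near the initial vector $\theta^0$. Let $U_*$ be $U$ times a fixed orthonormal basis of the leading eigenspace of $\mathbb E[Y^2ZZ^\top]$, and put $Z_*=U_*^\top X$. Then $\mathbb E[Y\mid\Pi X]$ is a square-integrable function of $Z_*$ that does not depend on $d$. By Hornik (1991), it can be approximated in $L^2$, to any given accuracy, by a finite sum
$$\sum_i\beta_i\operatorname{sign}(e_i^\top Z_*+a_i),\qquad |e_i|=1.$$

For a fixed $\delta>0$, let $I_i$ be the set of indices $j$ such that
$$|\Lambda^{-1}P^\top v_j-U_*e_i|\le\delta,\qquad |\Lambda^{-1}b_j-a_i|\le\delta.$$
By (13), a fresh pair $(v,b)$ satisfies the first condition with probability bounded away from zero. Independently, it satisfies the second with probability at least $1/(Cd)$. Both conditions are quadratic inequalities, so Lemma 11(i) gives $|I_i|\ge M/(Cd)$.

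Since $R\Lambda\to\infty$, the output of each neuron $j\in I_i$ approaches $\operatorname{sign}(e_i^\top Z_*+a_i)$ in $L^2$ when $d\to\infty$ and then $\delta\to0$, uniformly in $j$. By Lemma 11(ii), the output with weights $\theta^0$ tends to zero in $L^2$. Define
$$\theta^*=\theta^0+\sum_i\frac{\beta_i\sqrt M}{|I_i|}\mathbf 1_{I_i}.$$
For a sufficiently accurate approximation and a sufficiently small $\delta$,

$$f(\theta^*)\le\tfrac12\mathbb E(Y-\mathbb E[Y\mid\Pi X])^2+\epsilon/2,\qquad |\theta^*-\theta^0|^2\le Cd.\tag{14}$$

The loss is convex in $\theta$. The feature vector has norm at most one, so $|\nabla_\theta\ell|^2\le2\ell$. Conditionally on the first stage, the iterates $\theta^k$ of (1) satisfy
$$\mathbb E|\theta^{k+1}-\theta^*|^2\le\mathbb E|\theta^k-\theta^*|^2-2\eta'\,\mathbb E[f(\theta^k)-f(\theta^*)]+2\eta'^2\,\mathbb Ef(\theta^k).$$
Summing over $k<n$ and using Jensen's inequality gives

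$$(1-\eta')\,\mathbb Ef(\bar w)\le f(\theta^*)+\frac{|\theta^0-\theta^*|^2}{2\eta'n}\le f(\theta^*)+C\omega^{-1/2}.\tag{15}$$

For (2), the coefficients have linear growth in $\theta$. By Itô's formula, the drift of $|\theta-\theta^*|^2$ is at most $-2(f(\theta)-f(\theta^*))+2\eta'f(\theta)$. Integrating over $[0,\eta'n]$ gives (15) again.

The bound in the theorem follows from (14) and (15). Its last sentence follows by Markov's inequality. ∎

**Proof of Corollary 9.** All the functions $g$ have polynomial growth, so Assumption 1 holds. Write $\Gamma_0=\mathbb E[g(Z)^2ZZ^\top]$.

In case (a), the normalized Hermite polynomials satisfy $zh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$, so $\Gamma_0=2k+1$. In case (b), independence gives $\Gamma_0=3I$.

A bias-free ReLU network is positively homogeneous of degree one. Since $|Z|$ and $Z/|Z|$ are independent,
$$\operatorname{Tr}\Gamma_0=\frac{\mathbb E|Z|^4}{\mathbb E|Z|^2}\,\mathbb Eg(Z)^2=q+2.$$
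Hence $\gamma\ge1+2/q$, which is Assumption 2. In case (c), the eigenspaces of $\Gamma_0$ are invariant under the group, so $\Gamma_0=(1+2/q)I$.

In all three cases $\Pi=UU^\top$, and Theorem 8 applies. ∎
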